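# EnFW Revisited: A $\tilde\Theta(1/T^2)$ Rate for Kernelized Graph Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph matching is often relaxed to a nonconvex quadratic program over doubly stochastic matrices with an entropic penalty. The entropy-regularized Frank-Wolfe (EnFW) algorithm for this program was introduced with an $O(1/\sqrt T)$ bound on its stationarity gap. The best explicit bounds available for it and its relatives are of order $1/T$. In this paper, we show that the unmodified algorithm attains the rate $\mathrm{polylog}(T)/T^2$ from every starting point, with no convexity or nondegeneracy assumption. The constants depend only on the ratio between the coefficients of the objective and the regularization parameter, and not on the number of nodes. We also prove that the exponent 2 is optimal for EnFW and that the logarithmic factor cannot be removed. Finally, we give a variant that reaches gap $\varepsilon$ with only $\mathrm{polylog}(1/\varepsilon)$ products with the affinity matrix.

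## 1 Introduction

Graph matching asks for a correspondence between the nodes of two graphs that preserves their edges and attributes as well as possible. It leads to quadratic assignment problems, which are usually relaxed and then solved locally. In the kernelized graph matching (KerGM) framework of Zhang et al. [1], one follows a path of quadratic objectives $J_\alpha$, from convex to concave, and minimizes each with EnFW. The main convergence theorem of [1] states that the gap function $g$ satisfies
$$\min_{1\le t\le T} g(X_t)\le \frac{2\max\{\Delta_0,\sqrt{L\Delta_0/n}\}}{\sqrt{T+1}},\tag{1}$$
where $\Delta_0$ is the initial suboptimality, $L$ is the spectral norm of the Hessian, and $n$ is the number of nodes.

Bounds such as (1) divide the total decrease of the objective by the decrease in one step. This is wasteful, because slow steps occur only at objective values that are nearly critical. We show that those values form a very small set, however large $n$ is. This improves the rate of the same algorithm to $\mathrm{polylog}(T)/T^2$, which we prove to be tight up to the power of the logarithm.

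**Related Work:** EnFW is a conditional gradient method with a strongly convex regularizer, a class for which Ghadimi [2] proved an $O(1/T)$ gap bound. Much of the later work concerns the closely related entropic Gromov-Wasserstein problem [3, 4, 5]. Marks et al. [4] obtain $O(1/T)$ for the squared residual $\|X_t-Y_t\|_1^2$, which is at most $2g(X_t)/\lambda$ in our notation. Houry et al. [5] use $\tilde O(\delta^{-2})$ transport subproblems to reach a residual $\delta$, which corresponds to the same exponent.

For a fixed definable function, Josz [6] showed that the minimum gradient norm of the gradient method is $o(1/T)$. After squaring, this is our exponent, but the constants come from Kurdyka-Łojasiewicz inequalities and depend on the instance in an unspecified way. Our lower bound shows that an $o(1/T^2)$ bound cannot hold uniformly for EnFW. The explicit trajectory-length bounds for polynomials in [7] are exponential in the dimension.

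Our proof builds on Yomdin's quantitative Sard theorem [8] and on Donaldson's application of it to analytic functions through Taylor truncation [9]; see [10] for Sard theorems in infinite dimension. To remove the dimension, we use Maurey's sampling argument [11] and a Lyapunov-Schmidt reduction. Storing past matrix-vector products was used for matrix games in [12], and our analysis of that idea adapts a volume argument from the theory of reduced bases [13].

**Organization:** Section 2 recalls KerGM and EnFW. Section 3 describes the nearly stationary points. Section 4 contains the main theorem and the lower bounds, and Section 5 presents the variant with stored products. All proofs are in the supplementary material at the end of the paper.

## 2 Background

### 2.1 The regularized matching problem

Let $\mathcal D_n$ be the set of nonnegative $n\times n$ matrices whose row and column sums equal $1/n$, and let $H(X)=\sum_{i,a}X_{ia}\log X_{ia}$. For $\lambda>0$, we minimize $F=J+\lambda H$ over $\mathcal D_n$, where
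$$J(X)=\langle \mathbf C,X\rangle_{\rm F}+\tfrac12\mathrm{vec}(X)^T\mathbf B\,\mathrm{vec}(X)+\tfrac12\langle S_1X+XS_2,X\rangle_{\rm F}.\tag{2}$$
Here $\mathbf B$ is symmetric and may be indefinite, while $S_1,S_2$ are symmetric positive semidefinite. For $\kappa\ge1$, we call the problem **$\kappa$-bounded** if all entries of $\mathbf C$, $\mathbf B$, $S_1/n$ and $S_2/n$ have absolute value at most $\kappa\lambda$. Every quadratic objective is $\kappa$-bounded for some $\kappa$, since we may take $S_1=S_2=0$.

The KerGM objectives [1] are
$$J_\alpha(X)=-\tfrac1n\langle K^N,X\rangle_{\rm F}-\mathrm{vec}(X)^TK\,\mathrm{vec}(X)+\tfrac{1-2\alpha}{2}\langle W_1X+XW_2,X\rangle_{\rm F},\qquad \alpha\in[0,1].$$
The matrix $K^N$ holds the node affinities. The entry $K_{ia,jb}$ is the kernel value $k^E(q^1_{ij},q^2_{ab})$ if both edges exist, and zero otherwise. The Gram matrix $W_r$ has entries $\sum_l k^E(q^r_{il},q^r_{lj})$, summed over the common neighbors of $i$ and $j$ in graph $r$.

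Let $\bar k$ be the largest value of $k^E(q,q)$ over all edges, and let $d_{\max}$ be the largest degree. We put the last term of $J_\alpha$ into $S_1,S_2$ if $\alpha\le\frac12$, and into $\mathbf B$ otherwise. The problem is then $\kappa$-bounded with
$$\kappa=\max\Big\{1,\ \frac{\|K^N\|_{\max}}{n\lambda},\ \frac{2\bar k\,\big(1+(2\alpha-1)_+\,d_{\max}\big)}{\lambda}\Big\}.\tag{3}$$
For bounded affinities and $\alpha\le\frac12$, this does not grow with $n$, even on complete graphs. This range includes Lawler's objective itself, which is $J_{1/2}$.

### 2.2 The EnFW algorithm

Let $Y(X)$ minimize $\langle\nabla J(X),Y\rangle_{\rm F}+\lambda H(Y)$ over $\mathcal D_n$. As in [1], we assume that this Sinkhorn problem is solved exactly. The gap function is
$$g(X)=\langle\nabla J(X),X-Y(X)\rangle_{\rm F}+\lambda H(X)-\lambda H(Y(X)).$$

**Algorithm 1 (EnFW [1]).** Choose $X_0\in\mathcal D_n$. For $t=0,1,\dots$:

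1. Compute $Y_t=Y(X_t)$ and $Q_t=\frac12\mathrm{vec}(Y_t-X_t)^T\nabla^2J\,\mathrm{vec}(Y_t-X_t)$.
2. Set $s_t=1$ if $Q_t\le0$, and $s_t=\min\{g(X_t)/(2Q_t),1\}$ otherwise.
3. Set $X_{t+1}=X_t+s_t(Y_t-X_t)$.

## 3 Nearly stationary points

We first pass to densities. Give $\Omega=[n]\times[n]$ the uniform probability measure, and write $\mathbb E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_q$ for its expectation, inner product and norms. Put $\rho=n^2X$. Then $\mathcal D_n$ becomes the set $\mathcal D$ of nonnegative functions whose row and column averages equal 1. Up to an additive constant, $F/\lambda$ becomes
$$\varphi(\rho)=\mathbb E[\rho\log\rho]+\langle c,\rho\rangle+\tfrac12\langle\rho,(A+B)\rho\rangle .$$
Here $c=\mathbf C/\lambda$, and $B$ is the integral operator with kernel $B(\omega,\omega')=\mathbf B_{\omega\omega'}/\lambda$. The operator $A=A_1+A_2$ is positive semidefinite, with
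$$A_1\rho(i,a)=\mathbb E_j\frac{(S_1)_{ij}}{n\lambda}\rho(j,a),\qquad A_2\rho(i,a)=\mathbb E_b\frac{(S_2)_{ab}}{n\lambda}\rho(i,b).$$
The function $c$ and all three kernels are bounded by $\kappa$. We write $\gamma(\rho)=g(X)/\lambda$, denote the density of $Y(X)$ by $Y_\rho$, and set
$$\Lambda=e^{16\kappa},\qquad p=\lfloor64\kappa^2\rfloor+1 .$$
Throughout, $C_\kappa$ denotes a constant of size $\exp(O(\kappa^{20}))$ that depends only on $\kappa$ and may change between occurrences.

The first lemma is the descent argument of [2], adapted to the step size of EnFW.

**Lemma 1.** *For all $\rho\in\mathcal D$, we have $\Lambda^{-1}\le Y_\rho\le\Lambda$ and $\gamma(\rho)=\mathrm{KL}(\rho\|Y_\rho)$. The EnFW iterates satisfy*
$$\varphi(\rho_t)-\varphi(\rho_{t+1})\ge\frac{\gamma(\rho_t)}{12\kappa},\qquad \sum_{t\ge1}\gamma(\rho_t)=O(\kappa^2).$$

This already gives the known $1/T$ rate. The improvement comes from the following proposition.

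**Proposition 1.** *Consider a $\kappa$-bounded problem. For $0<\eta\le1$, let $\mathcal S_\eta=\{\rho\in\mathcal D:\gamma(\rho)\le\eta^2\}$.*

*(i) The set of real numbers within distance $\eta$ of $\varphi(\mathcal S_\eta)$ has Lebesgue measure at most $C_\kappa\,\eta\log^p(e/\eta)$.*

*(ii) There is a linear subspace $\mathcal W_\eta$ of dimension at most $C_\kappa\log^{p-1}(e/\eta)$ such that every $\rho\in\mathcal S_\eta$ with $\rho\le\Lambda$ is within $L^2$ distance $C_\kappa\eta$ of $\mathcal W_\eta$.*

## 4 Convergence analysis

### 4.1 The improved rate

An iterate with normalized gap about $\eta^2$ decreases $\varphi$ by about $\eta^2$. By Proposition 1, there is room for only about $1/\eta$ such iterates.

**Theorem 1.** *For every $\kappa$-bounded problem, every $X_0\in\mathcal D_n$ and every $0<\varepsilon\le\lambda$, the EnFW iterates satisfy*
$$\#\{t\ge0:\ g(X_t)>\varepsilon\}\le C_\kappa\sqrt{\frac\lambda\varepsilon}\,\log^p\frac{e\lambda}{\varepsilon}.\tag{4}$$
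*Moreover, for every $T\ge1$, at least half of the iterates $X_1,\dots,X_T$ satisfy*
$$g(X_t)\le C_\kappa\,\lambda\,\frac{\log^{2p}(eT)}{T^2}.\tag{5}$$

By (3), the theorem applies to every KerGM instance and every $\alpha\in[0,1]$. Since the algorithm is unchanged, (1) and Lemma 1 remain valid alongside (5).

The constants $C_\kappa$ and $p$ are large. Theorem 1 improves the dependence on $T$ at fixed regularization, uniformly in $n$. It does not give a better numerical bound at practical iteration counts when $\lambda$ is small.

### 4.2 Lower bounds

The rate (5) is optimal for EnFW, apart from the power of the logarithm.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For every sufficiently large $T$, there are a $16$-bounded KerGM instance with $\alpha=\frac12$ and $\lambda=\frac14$, and a starting point, such that*
$$\min_{0\le t\le T}g(X_t)\ge \frac{c_0}{T^2}\Big(\frac{\log T}{\log\log T}\Big)^2 .$$

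For $\alpha>\frac12$, the parameter (3) involves the degree. Some dependence of this kind is unavoidable.

**Proposition 2.** *Let $\alpha\in(\frac12,1]$, $\lambda=\alpha-\frac12$ and $T\ge4$. There is a KerGM instance with $n=2T$, $\bar k=1$ and $\|K^N\|_{\max}\le n\lambda$ on which EnFW, started at the uniform matrix, has $g(X_t)\ge\lambda/(200T)$ for all $1\le t\le T$.*

## 5 EnFW with stored products

With exact kernels, the most expensive part of a gradient is the product with $\mathbf B$, which equals $-2K$ for $\alpha\le\frac12$. It costs $O(n^4)$ operations. Proposition 1(ii) suggests that few such products are needed if they are stored and reused.

Suppose that $B$ is known on a subspace $U$, and let $P$ be the orthogonal projection onto $U^\perp$. Since $B$ is symmetric, the model $\hat B=B-PBP$ can be formed from the stored products.

**Algorithm 2.** Set $U=\{0\}$ and repeat:

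1. Run EnFW with $\hat B$ in place of $B$, and with $\{\rho\in\mathcal D:\rho\le\Lambda\}$ in place of $\mathcal D$, until the gap of this model problem is at most $\varepsilon/4$. Call the result $\rho$.
2. Compute $B\rho$. If $\lambda\gamma(\rho)\le\varepsilon$, output $X=\rho/n^2$. Otherwise, add $\rho$ to $U$.

**Theorem 3.** *For every $\kappa$-bounded problem and $0<\varepsilon\le\lambda$, Algorithm 2 outputs $X$ with $g(X)\le\varepsilon$ after at most $C_\kappa\log^{p+1}(e\lambda/\varepsilon)$ products with $\mathbf B$.*

Thus the gap decays faster than any power of the number of products, uniformly in $n$. The theorem counts only these products. We do not claim a polylogarithmic bound on the number of inner iterations.

## 6 Conclusion

We determined the worst-case rate of EnFW on $\kappa$-bounded problems, for every fixed $\kappa\ge16$, up to logarithmic factors: it is $1/T^2$, independently of the size of the graphs. The same analysis showed that storing products with the affinity matrix reduces their number to a polylogarithm of the accuracy. The best dependence on $\kappa$ and the exact power of the logarithm remain open.

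---

# Supplementary material

We write $x\lesssim y$ for $x\le e^{O(\kappa)}y$, where the constant in $O(\cdot)$ is absolute. Let $V$ be the space of functions on $\Omega$ with zero row and column averages. The orthogonal projection onto $V$ is
$$\Pi w=w-\mathbb E_iw-\mathbb E_aw+\mathbb Ew,$$
so $\|\Pi w\|_\infty\le4\|w\|_\infty$. We use Pinsker's inequality in the form $\|\rho-y\|_1^2\le2\,\mathrm{KL}(\rho\|y)$.

## A Proof of Lemma 1

We first observe that, for positive $y\in\mathcal D$,
$$\Pi(\log y+G)=0\ \text{ and }\ \|G\|_\infty\le4\kappa\quad\Longrightarrow\quad\Lambda^{-1}\le y\le\Lambda.\tag{6}$$
Indeed, $\log y+G$ is a function of $i$ plus a function of $a$. Hence $y(i,a)y(j,b)$ lies between $\Lambda^{-1}y(i,b)y(j,a)$ and $\Lambda\, y(i,b)y(j,a)$. Averaging over $j$ and $b$ gives (6).

The density $Y_\rho$ is positive, because $t\log t$ has slope $-\infty$ at zero. It satisfies the hypothesis of (6) with $G=c+(A+B)\rho$. Since $\rho-Y_\rho\in V$, we have $\langle G,\rho-Y_\rho\rangle=-\langle\log Y_\rho,\rho-Y_\rho\rangle$. This gives $\gamma(\rho)=\mathrm{KL}(\rho\|Y_\rho)$, and therefore
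$$0\le\mathbb E[\rho\log\rho]\le\gamma(\rho)+16\kappa.\tag{7}$$

Let $h=Y_\rho-\rho$ and $q=\frac12\langle h,(A+B)h\rangle$, so that $q=Q_t/\lambda$ when $\rho=\rho_t$. By convexity of the entropy,
$$\varphi(\rho+sh)\le\varphi(\rho)-s\gamma(\rho)+s^2q\qquad(0\le s\le1).\tag{8}$$
We have $\langle h,Bh\rangle\le\kappa\|h\|_1^2$ and $\langle h,A_1h\rangle\le\kappa\,\mathbb E_a(\mathbb E_i|h|)^2$, and similarly for $A_2$. Hence $q\le6\kappa$. Pinsker's inequality, applied on $\Omega$ and on each row and column, also gives $q\le3\kappa\gamma(\rho)$. The step size therefore satisfies $s\ge1/(6\kappa)$ and $sq\le\gamma(\rho)/2$, and (8) gives the claimed decrease.

If $\gamma(\rho_0)\ge12\kappa$, then $s_0=1$ and $\rho_1\le\Lambda$. Otherwise, (7) gives $\varphi(\rho_1)\le\varphi(\rho_0)\le O(\kappa)$. In both cases $\varphi(\rho_1)-\min\varphi=O(\kappa)$. Summing the decreases finishes the proof. ∎

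## B Two auxiliary lemmas

**Lemma 2.** *If $\Lambda^{-1}\le z\le\Lambda$ and $h\in V$, then $\|h\|_\infty\lesssim\|\Pi(h/z+Ah)\|_\infty$.*

*Proof.* Let $w=h/z+Ah$. By scaling, we may assume $\|\Pi w\|_\infty\le1$. Since $A\succeq0$,
$$\|h\|_2^2/\Lambda\le\langle w,h\rangle=\langle\Pi w,h\rangle\le\|h\|_2 .$$
Thus $\|h\|_2\le\Lambda$ and $\|w\|_2\lesssim1$. Write $w=\Pi w+f_1(i)+f_2(a)$, with $f_1=\mathbb E_aw$ and $f_2=\mathbb E_iw-\mathbb Ew$. Both have $L^2$ norm $\lesssim1$.

Fix $a$, and let $\nu=\|h(\cdot,a)\|_2$. Multiply this decomposition of $w$ by $h(i,a)$ and average over $i$. The $f_2$ term vanishes, the $A_1$ term is nonnegative, and $|A_2h(i,a)|\le\kappa\|h(i,\cdot)\|_2$. Hence
$$\nu^2/\Lambda\le\nu\,(1+\|f_1\|_2+\kappa\|h\|_2).$$
So every column of $h$ has $L^2$ norm $\lesssim1$. By symmetry, so does every row. It follows that $\|Ah\|_\infty\lesssim1$, and that all row and column averages of $|w|$ are $\lesssim1$. Therefore $\|w\|_\infty\lesssim1$, and $h=z(w-Ah)$ gives the claim. ∎

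The next lemma is a form of Yomdin's theorem [8]. We include a proof to make the constants explicit.

**Lemma 3.** *Let $P$ be a real polynomial of degree at most $k$ in $m$ variables, with $k\ge1$. For $\xi>0$, let $U=\{x:|x|<2,\ |\nabla P(x)|<\xi\}$. Then $P(U)$ has Lebesgue measure at most $4m\xi(3k)^m$.*

*Proof.* The polynomial $w=(4-|x|^2)(\xi^2-|\nabla P|^2)$ has degree at most $2k$. It is positive on $U$ and zero on $\partial U$. By Sard's theorem, the map $(x,\mu)\mapsto\mu\nabla P-\nabla w/w$ on $U\times\mathbb R$ has a regular value $v\in\mathbb R^m$. Its preimage $\mathcal C$ is a smooth one-dimensional manifold, possibly empty.

Let $t\in P(U)$ be a regular value of $P$. The function $\log w+v\cdot x$ attains its maximum on $U\cap\{P=t\}$. The maximizer and its Lagrange multiplier form a point of $\mathcal C$. Thus $P$ takes almost every value of $P(U)$ on $\mathcal C$. By the area formula,
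$$|P(U)|\le\int_{\mathcal C}|dP|\le\xi\sum_{l=1}^m\int_{\mathcal C}|dx_l|=\xi\sum_{l=1}^m\int_{-2}^2\#(\mathcal C\cap\{x_l=s\})\,ds .$$
Almost every $s$ is a regular value of $x_l$ on $\mathcal C$. For such $s$, the points counted are nondegenerate solutions of
$$\mu w\nabla P-\nabla w-wv=0,\qquad x_l=s.$$
These are $m$ equations of degree at most $3k$ and one linear equation, in $m+1$ unknowns. Bézout's inequality bounds the number of nondegenerate solutions by $(3k)^m$. ∎

## C Proof of Proposition 1

We may assume that $\eta$ is below a threshold of size $e^{-O(\kappa)}$. Above such a threshold, (i) follows from (7), and (ii) holds with $\mathcal W_\eta=\{0\}$. Put $\delta=6\kappa\eta$ and
$$\mathcal N(y)=\Pi\big(\log y+c+(A+B)y\big),\qquad Z=\{y\in\mathcal D:\ \Lambda^{-1}\le y\le\Lambda,\ \|\mathcal N(y)\|_\infty\le\delta\}.$$

**Step 1: From a small gap to a uniformly small gradient.** Given $\rho\in\mathcal S_\eta$, let $y$ minimize the convex function
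$$\Phi(y)=\mathbb E[y\log y]+\langle c+B\rho,y\rangle+\tfrac12\langle y,Ay\rangle$$
over $\mathcal D$. Then $y>0$ and $\Pi(\log y+c+B\rho+Ay)=0$, so (6) gives $\Lambda^{-1}\le y\le\Lambda$. Moreover,
$$\mathrm{KL}(\rho\|y)\le\Phi(\rho)-\Phi(y)\le\gamma(\rho)\le\eta^2 .$$
The first inequality follows by expanding $\Phi$ at $y$. The second follows by bounding the quadratic term of $\Phi$ from below by its tangent at $\rho$.

Hence $\|\rho-y\|_1\le\sqrt2\eta$. Since $\mathcal N(y)=\Pi B(y-\rho)$, we get $y\in Z$. Also,
$$\varphi(\rho)-\varphi(y)=\Phi(\rho)-\Phi(y)-\tfrac12\langle\rho-y,B(\rho-y)\rangle,$$
and $t\log t$ is $\Lambda^{-1}$-strongly convex on $[0,\Lambda]$. Therefore
$$|\varphi(\rho)-\varphi(y)|\le(1+\kappa)\eta^2\le\delta,\qquad\text{and}\qquad\|\rho-y\|_2\le\sqrt{2\Lambda}\,\eta\ \text{ if }\rho\le\Lambda.\tag{9}$$

It remains to study $Z$. For $y,y'\in Z$ and $h=y-y'$, pairing $\mathcal N(y)-\mathcal N(y')$ with $h$ and using $A\succeq0$ gives
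$$\langle\log y-\log y',h\rangle+\langle h,Bh\rangle\le2\delta\|h\|_1.\tag{10}$$

**Step 2: A cover in $L^1$.** Define $r$ by $\sqrt{2r}=1/(72\kappa^2)$, and assume $\delta\le r^2/8$. We claim that $Z$ is covered by $C_\kappa$ balls of $L^1$ radius $r$ with centers in $Z$.

By Pinsker's inequality, the first term of (10) is at least $\|h\|_1^2$. Thus
$$\|y-y'\|_1>r\quad\Longrightarrow\quad|\langle h,Bh\rangle|>r^2/2.\tag{11}$$
Let $\theta=r^2/16$. Choose $m=O(\kappa^{19})$ so that $2e^{-m\theta^2/(2\kappa^2)}\le\theta/(4\kappa\Lambda)$. For $\vec\omega\in\Omega^m$, put $B_{\vec\omega}=\frac1m\sum_lB(\cdot,\omega_l)$. Call $\vec\omega$ *good for $y$* if $|B_{\vec\omega}-By|>\theta$ on at most a fraction $\theta/(2\kappa\Lambda)$ of $\Omega$.

By the Hoeffding and Markov inequalities, $m$ independent samples from the density $y$ are good for $y$ with probability at least $1/2$. Since $y\le\Lambda$, the good tuples form at least a fraction $\Lambda^{-m}/2$ of $\Omega^m$.

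If $\vec\omega$ is good for $y$, then $\langle|B_{\vec\omega}-By|,z\rangle\le2\theta$ for every $z\in Z$. If it is good for both $y$ and $y'$, then
$$|\langle h,Bh\rangle|\le\langle y+y',|By-By'|\rangle\le8\theta=r^2/2 .$$
By (11), points at distance greater than $r$ have disjoint sets of good tuples. A maximal $r$-separated subset of $Z$ therefore has at most $2\Lambda^m=\exp(O(\kappa^{20}))$ elements, which proves the claim.

**Step 3: Few directions of nonconvexity.** Fix a center $y_0$, and let $Z'=\{y\in Z:\|y-y_0\|_1\le r\}$. The operator $y_0^{1/2}By_0^{1/2}$ has Hilbert-Schmidt norm at most $\kappa$. Hence it has $d\le64\kappa^2$ eigenvalues $\beta_l<-1/8$, with orthonormal eigenfunctions $e_l$. Put
$$b_l=|\beta_l|^{1/2}y_0^{-1/2}e_l,\qquad b(h)=(\langle b_l,h\rangle)_{l\le d},\qquad B'=B+\sum_lb_l\otimes b_l .$$
Then $\langle h,B'h\rangle\ge-\frac18\mathbb E[h^2/y_0]$ for every $h$. The eigenvalue equation gives $b_l(\omega)=-|\beta_l|^{-1/2}\langle B(\omega,\cdot)y_0^{1/2},e_l\rangle$. By Bessel's inequality, $\sum_lb_l(\omega)^2\le8\kappa^2$. Consequently, the kernel of $B'$ is bounded by $9\kappa^2$, and $|b(h)|\le3\kappa\|h\|_1$.

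We claim that, for every positive $z\in\mathcal D$ with $\|z-y_0\|_1\le r$ and every $h$,
$$\langle h,B'h\rangle\ge-\tfrac12\mathbb E[h^2/z].\tag{12}$$
Let $\nu^2=\mathbb E[h^2/z]$, $h_2=h\mathbf 1_{\{z>2y_0\}}$ and $h_1=h-h_2$. The set $\{z>2y_0\}$ has $z$-mass at most $2r$. By Cauchy-Schwarz, $\|h_2\|_1\le\sqrt{2r}\,\nu$ and $\|h+h_1\|_1\le2\nu$. Therefore
$$\langle h,B'h\rangle=\langle h_1,B'h_1\rangle+\langle h+h_1,B'h_2\rangle\ge-\tfrac14\nu^2-18\kappa^2\sqrt{2r}\,\nu^2=-\tfrac12\nu^2 .$$

Now let $y,y'\in Z'$ and $h=y-y'$. The first term of (10) equals $\int_0^1\mathbb E[h^2/(y'+sh)]\,ds$. Applying (12) along this segment, and then Cauchy-Schwarz, gives
$$\tfrac12\|h\|_1^2\le|b(h)|^2+2\delta\|h\|_1 .$$
By the mean value theorem, $\log y-\log y'=h/z$ for some function $z$ with values in $[\Lambda^{-1},\Lambda]$. Applying Lemma 2 to $\Pi(h/z+Ah)=\mathcal N(y)-\mathcal N(y')-\Pi Bh$ yields
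$$\|y-y'\|_\infty\lesssim\delta+\|y-y'\|_1\lesssim\delta+|b(y)-b(y')|.\tag{13}$$

**Step 4: Analytic charts.** Fix $y_1\in Z'$, and define $\mathcal Lh=\Pi(h/y_1+Ah+B'h)$ on $V$. By (12), $\|h\|_2\le2\Lambda\|\mathcal Lh\|_2$. Since $\|B'h\|_\infty\le9\kappa^2\|h\|_2$, Lemma 2 gives
$$\|\mathcal L^{-1}\|_{\infty\to\infty}\le\Gamma,$$
where $1\le\Gamma\lesssim1$ depends only on $\kappa$. After doubling $\Gamma$, the same bound holds on the complexification of $V$. On that space, define
$$\mathcal T(h)=\mathcal N(y_1+h)-\mathcal N(y_1)+\Pi\sum_l\langle b_l,h\rangle b_l=\mathcal Lh+\Pi\big(\log(1+h/y_1)-h/y_1\big),$$
with the pairing extended bilinearly.

Let $r_1=1/(16\Lambda^2\Gamma)$. On the ball $\|h\|_\infty\le r_1$, the nonlinear term has Lipschitz constant at most $8\Lambda^2r_1=1/(2\Gamma)$. Thus, on this ball,
$$\|h-h'\|_\infty\le2\Gamma\|\mathcal T(h)-\mathcal T(h')\|_\infty.\tag{14}$$
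For $u\in\mathbb C^d$ with $|u|\le r_2:=r_1/(24\kappa\Gamma)$, we have $\|\Pi\sum_lu_lb_l\|_\infty\le12\kappa|u|\le r_1/(2\Gamma)$. The contraction principle gives a unique $h(u)$ in the ball with
$$\mathcal T(h(u))=\Pi\sum_lu_lb_l .$$
The map $h(u)$ is a uniform limit of holomorphic maps, so it is holomorphic. It is real for real $u$, and by (14) its Lipschitz constant is $\lesssim1$. The function $f(u)=\varphi(y_1+h(u))$ is also holomorphic, and $|f|\lesssim1$.

The set $b(Z')$ lies in $[-3\kappa,3\kappa]^d$. Divide this cube into cubes of side $e^{-O(\kappa)}$. By (13) and the smallness of $\delta$, this splits $Z'$ into $e^{O(\kappa^3)}$ pieces of $L^\infty$ diameter at most $r_2/(12\kappa)$. Together with Step 2, we have split $Z$ into $C_\kappa$ pieces.

Choose a base point $y_1$ in each piece. For $y$ in that piece, the vector $u=b(y-y_1)$ satisfies $|u|\le r_2/4$, and
$$\mathcal T(y-y_1)-\mathcal T(h(u))=\mathcal N(y)-\mathcal N(y_1).$$
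The right side has sup norm at most $2\delta$. On the ball of radius $r_1$ around $y_1$, both $\varphi$ and $\mathcal N$ are Lipschitz in the sup norm, with constants $\lesssim1$. Also, $\partial_lf=\langle\mathcal N(y_1+h(u)),\partial_lh(u)\rangle$. Hence (14) gives
$$\|y-y_1-h(u)\|_\infty\lesssim\delta,\qquad|f(u)-\varphi(y)|\lesssim\delta,\qquad|\nabla f(u)|\lesssim\delta.\tag{15}$$

**Step 5: Taylor truncation.** Let $k=\lceil\log_2(1/\delta)\rceil$. By Cauchy's estimates on complex lines, the degree-$k$ Taylor polynomials of $f$ and $h$ have error $\lesssim2^{-k}\le\delta$ on $|u|\le r_2/2$. Their first derivatives have error $\lesssim\delta$ on $|u|\le r_2/4$.

For (ii), let $\mathcal W_\eta$ be spanned by the base points $y_1$ and by these Taylor coefficients of $h$, over all pieces. Each piece contributes at most $1+(k+1)^d$ vectors, and $d\le p-1$. The claim follows from (9) and (15).

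For (i), fix a piece and let $P_0$ be the Taylor polynomial of $f$. By (15), there is a constant $2\le M\lesssim1$ such that every $y$ in the piece satisfies
$$|P_0(u)-\varphi(y)|\le M\delta,\qquad|\nabla P_0(u)|\le M\delta .$$
Define $P(u,s)=P_0(u)+2M\delta s$, a polynomial in $d+1$ variables. Every number within $2\delta$ of $\varphi(y)$ equals $P(u,s)$ for some $|s|\le1$. At this point, $|(u,s)|<2$ and $|\nabla P|<3M\delta$. By Lemma 3, all such numbers lie in a set of measure at most $12(d+1)M\delta(3k)^{d+1}$. By (9), every number within $\eta$ of $\varphi(\mathcal S_\eta)$ is within $2\delta$ of $\varphi(Z)$. Summing over the pieces proves (i). ∎

## D Proof of Theorem 1

Let $\eta=2^{-j}$ with $j\ge0$, and consider the indices $t$ with $\eta^2/4<\gamma(\rho_t)\le\eta^2$. By Lemma 1, the intervals
$$\Big(\varphi(\rho_t)-\frac{\eta^2}{48\kappa},\ \varphi(\rho_t)\Big)$$
are pairwise disjoint. They lie within distance $\eta$ of $\varphi(\mathcal S_\eta)$. By Proposition 1(i), there are at most $C_\kappa\eta^{-1}\log^p(e/\eta)$ of them. We sum this over all $j$ with $4^{-j}>\varepsilon/\lambda$. By Lemma 1, only $O(\kappa^2)$ indices have $\gamma(\rho_t)>1$. This proves (4).

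Let $C\ge1$ be the constant in (4), and put $\varepsilon=\lambda\,\big(2^{p+1}C\log^p(eT)/T\big)^2$. If $\varepsilon\le\lambda$, then $\log(e\lambda/\varepsilon)\le2\log(eT)$, so at most $T/2$ iterates have gap above $\varepsilon$. If $\varepsilon>\lambda$, then Lemma 1 gives $g(X_t)=O(\kappa^2)\varepsilon$ for every $t\ge1$. Both cases give (5). ∎

## E Proof of Theorem 2

We match a discrete torus to itself. Its translations give an almost flat torus of matchings, in which a small node affinity creates a long winding valley. All implied constants in this section are absolute.

**Parameters.** Let $I_k$ be the modified Bessel functions, and let $R_k=I_k/I_0$. Since $R_1(3)>3/4$ and $R_1<1$, the map $r\mapsto R_1(4r)$ has a fixed point $r_*\in(3/4,1)$. The identity $R_1'(x)=1-R_1(x)/x-R_1(x)^2$ shows that its derivative there is $3-4r_*^2\in(-1,1)$. So the map is a contraction near $r_*$. Put
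$$\ell=\Big\lfloor\frac{\log T}{3\log\log T}\Big\rfloor,\qquad\tau=\frac{\ell^2}{4T},\qquad\chi(\omega)=4r_*\tau\Big(\frac{\cos(\omega_2-\ell\omega_1)}{R_\ell(4r_*)}+\cos\omega_1\Big).$$
We have $I_\ell(4r_*)\ge1/\ell!\ge T^{-1/3}$. Hence $\zeta=\|\chi\|_\infty$ satisfies $\zeta=O(\tau T^{1/3})$ and $\zeta^2=o(\tau/\ell)$.

**The instance.** Both graphs are complete graphs on the uniform $N\times N$ grid in $(\mathbb R/2\pi\mathbb Z)^2$, so $n=N^2$. The edge attributes are $q_{ij}=(\cos(i_1-j_1),\cos(i_2-j_2))$, and $k^E$ is the inner product. The node affinities are $K^N_{ia}=n\lambda\log(1+\chi(i-a))$. By (3), the instance is $16$-bounded.

Let $K^\circ_{ia,jb}=q_{ij}\cdot q_{ab}$ for all indices, including $i=j$ and $a=b$. This matrix is positive semidefinite. The difference $K^\circ-K$ has entries of size at most 2, supported where $i=j$ or $a=b$. Pinsker's inequality on rows and columns then gives $Q_t\le8\gamma(\rho_t)/n=32g(X_t)/n$. Thus $s_t=1$ whenever $n\ge64$.

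Suppose that $X_{ia}=\pi(i-a)/n$ for a probability vector $\pi$. Put $e(\theta)=(\cos\theta,\sin\theta)$ and $m_j=\sum_\omega\pi(\omega)e(\omega_j)$ for $j=1,2$. The product formula for cosines gives
$$(2K\,\mathrm{vec}X)_{ia}=\sum_{j=1}^2m_j\cdot e(i_j-a_j)+O(1/n).$$
By translation invariance, the next iterate has the same form, with
$$\pi^+(\omega)\propto(1+\chi(\omega))\exp\Big(4\sum_jm_j\cdot e(\omega_j)+O(1/n)\Big).$$
Start from $\pi^0\propto\exp\big(4r_*\sum_j\cos(\omega_j-\theta^0_j)\big)$, where $\theta_1^0=\pi/2$ and $\theta^0_2=\ell\theta_1^0+1/\ell$. For fixed $T$, as $N\to\infty$, the moments up to time $T+1$ converge to the solution of
$$m_j^0=r_*e(\theta_j^0),\qquad m^{t+1}=\nabla\mathcal Z(4m^t),\qquad\mathcal Z(w)=\log\int(1+\chi(\omega))\,e^{\sum_jw_j\cdot e(\omega_j)}\,d\omega .$$
Pinsker's inequality bounds $g(X_t)$ from below by $\lambda/2$ times the squared change of $m_2$. It therefore suffices to prove that $|m_2^{t+1}-m_2^t|=\Omega(\ell/T)$ for $0\le t\le T$ in the limiting recursion, and then to take $N$ large.

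**Reduction to angles.** Up to a constant, $\mathcal Z(w)=\sum_j\log I_0(|w_j|)+\log(1+\hat\chi(w))$. Here $\hat\chi(w)$ is the mean of $\chi$ under the density proportional to $e^{\sum_jw_j\cdot e(\omega_j)}$. The function $\hat\chi$ and its first two derivatives are $O(\zeta)$.

Write $m_j^t=|m_j^t|\,e(\theta_j^t)$. Then
$$m_j^{t+1}=R_1(4|m_j^t|)\,e(\theta_j^t)+\nabla_{w_j}\hat\chi(4m^t)+O(\zeta^2).$$
The contraction near $r_*$ gives $|m_j^t|=r_*+O(\zeta)$ for all $t$. At $w_j=4r_*e(\theta_j)$, we have
$$\hat\chi=4r_*^2\tau\,\psi(\theta),\qquad\psi(\theta)=\cos(\theta_2-\ell\theta_1)+\cos\theta_1 .$$
So $m_j^{t+1}$ has component $r_*+O(\zeta)$ along $e(\theta_j^t)$, and perpendicular component $r_*\tau\,\partial_j\psi(\theta^t)+O(\zeta^2)$. Consequently,
$$\theta^{t+1}=\theta^t+\tau\nabla\psi(\theta^t)+o(\tau/\ell),$$
uniformly in $t$. With $v_t=\theta_2^t-\ell\theta_1^t$, this gives
$$\theta_2^{t+1}=\theta_2^t-\tau\sin v_t+o(\tau/\ell),\qquad v_{t+1}=v_t+\tau\big(\ell\sin\theta_1^t-(1+\ell^2)\sin v_t\big)+o(\tau\ell).$$

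**The valley.** We show by induction that, for $t\le T$,
$$v_t\in\Big[\frac1{4\ell},\frac2\ell\Big]\qquad\text{and}\qquad|\theta_1^t-\theta_1^0|\le1 .$$
Both hold at $t=0$. Suppose that they hold up to time $t$, so that $\sin\theta_1^t>1/2$. Apart from its error term, the update of $v$ is increasing in $v$. Its drift is at least $\tau\ell/5$ at $v=1/(4\ell)$, and at most $-\tau\ell/2$ at $v=2/\ell$. Hence $v_{t+1}$ stays in the interval.

It follows that each step so far decreases $\theta_2$ by an amount in $[\tau/(5\ell),3\tau/\ell]$. Since $\theta_1=(\theta_2-v)/\ell$, for $t+1\le T$ we get
$$|\theta_1^{t+1}-\theta_1^0|\le\frac{3\tau T+1}{\ell^2}=\frac34+\frac1{\ell^2}\le1 .$$
This completes the induction. Therefore $|m_2^{t+1}-m_2^t|=\Omega(\tau/\ell)=\Omega(\ell/T)$ for all $t\le T$. ∎

## F Proof of Proposition 2

Choose $\sigma\in\{\pm1\}^n$ with zero sum. The first graph is complete, with attributes $\sigma_i\sigma_j$ and the linear kernel. The second graph has no edges. Then $K=0$, $W_2=0$ and $W_1=(\sigma\sigma^T-I)^2$. The objective $J_\alpha$ is concave, so $s_t=1$.

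Let $K^N_{ia}=n\lambda\sigma_ih_a$, where the numbers $h_a\in[-1,1]$ form $T$ pairs of opposite values. Direct substitution shows that the iterates are $\rho_t(i,a)=1+\sigma_im_a^t$, where
$$m_a^0=0,\qquad m_a^{t+1}=\tanh(h_a+\beta m_a^t),\qquad\beta=2(1-1/n)^2\ge3/2 .$$
The pairing ensures that the row constraints hold.

For each $t\ge1$, the value $m^t_a$ is continuous in $h_a$. It equals 0 at $h_a=0$ and exceeds $1/2$ at $h_a=1$. So we can choose the positive member of the $t$-th pair to satisfy $m_a^t=1/2$. Then $m_a^{t+1}\ge\tanh(3/4)>0.6$. Pinsker's inequality on the two columns of this pair gives
$$\gamma(\rho_t)\ge\frac2n\cdot\frac{0.1^2}{2}=\frac1{200T}.\qquad∎$$

## G Proof of Theorem 3

Each inner run terminates. Indeed, (8) holds for the model problem, with $q$ bounded on its compact domain, so the model gap tends to zero.

Put $\epsilon=\varepsilon/\lambda$. Suppose that rounds $1,\dots,T$ do not stop, and let $\rho_t$ and $P_t$ be the point and the projection in round $t$. Write $\gamma_t=\gamma(\rho_t)>\epsilon$. The error in the model gradient is $e_t=\|P_tBP_t\rho_t\|_2$.

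By Lemma 1, the midpoint of $\rho_t$ and $Y_{\rho_t}$ is feasible for the model problem. We test the model gap at this midpoint, and use the $\Lambda^{-1}$-strong convexity of the entropy. With $x=\|\rho_t-Y_{\rho_t}\|_2$, we obtain
$$\epsilon/2\ge\gamma_t-e_tx+\frac{x^2}{4\Lambda}\ge\gamma_t-\Lambda e_t^2 .$$
Hence $\gamma_t\le2\Lambda e_t^2$.

In particular, $d_t=\|P_t\rho_t\|_2$ is positive. The vectors $v_t=P_t\rho_t/d_t$ are orthonormal. Put $\sigma_t=\|Bv_t\|_2$. Since $B$ has Hilbert-Schmidt norm at most $\kappa$,
$$\sum_t\sigma_t^2\le\kappa^2,\qquad\sqrt{\gamma_t}\le\sqrt{2\Lambda}\,\sigma_td_t,\qquad\frac\Lambda{d_t}\le\Theta:=\kappa\Lambda\sqrt{2\Lambda/\epsilon}.$$

Let $\mathcal W$ be the sum of the spaces $\mathcal W_{2^{-j}}$ over $j\ge0$ with $4^{-j}\ge\epsilon$. Its dimension $m$ is at most $C_\kappa\log^p(e/\epsilon)$. By Proposition 1(ii), or by $\|\rho_t\|_2\le\Lambda$ when $\gamma_t>1$,
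$$\mathrm{dist}(\rho_t,\mathcal W)\le C_\kappa\sqrt{\gamma_t}\le M\sigma_td_t$$
for some $M\le C_\kappa$.

The exterior product $\rho_1\wedge\dots\wedge\rho_T$ has norm $\prod_td_t$. Split each $\rho_t$ into its projections on $\mathcal W$ and $\mathcal W^\perp$, and expand. Terms with more than $m$ factors from $\mathcal W$ vanish. Applying Hadamard's inequality and dividing by $\prod_td_t$ gives
$$1\le\sum_{I\subseteq[T],\,|I|\le m}\Theta^{|I|}\prod_{t\notin I}M\sigma_t\le(4\Theta)^m\prod_{t=1}^T\Big(\frac14+M\sigma_t\Big)\le(4\Theta)^m\Big(\frac14+\frac{M\kappa}{\sqrt T}\Big)^T .$$
The last step uses the arithmetic-geometric mean inequality and $\sum_t\sigma_t\le\kappa\sqrt T$. Therefore either $T\le16M^2\kappa^2$ or $T\le m\log_2(4\Theta)$. In both cases, $T+1\le C_\kappa\log^{p+1}(e/\epsilon)$. Each round uses one product with $\mathbf B$, which proves the theorem. ∎
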